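# On Network Width in Reinforcement Learning: Optimism in the Face of Stale Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for optimistic reinforcement learning with neural networks assume a width far larger than the number of episodes $T$. For the NOVI algorithm of Yang et al. (2020), the required width exceeds $T^{13}$. We ask what this width is needed for, and trace the answer to a bookkeeping detail: NOVI builds its bonus from gradients stored at different past weights. Consider a two-layer network with $2m$ neurons and a polynomial activation. If all gradients in the bonus are taken at one common weight vector, we prove $\tilde O(\sqrt T)$ regret with $m$ polylogarithmic in $T$. For unmodified NOVI we prove $\tilde O(\sqrt T+T/m)$ regret, and we show that tuning cannot improve this rate, even in a noiseless two-armed problem. Stored gradients therefore raise the required width from polylogarithmic to $\tilde\Theta(\sqrt T)$. The upper bounds extend to every analytic activation when the initial weights have a density bounded below on a convex body and training is confined to a trust region.

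## 1 Introduction

A standard way to explore with a neural network is to add a bonus computed from the network's gradients. Zhou et al. (2020) introduced this construction for contextual bandits. Yang et al. (2020) brought it to reinforcement learning (RL) as neural optimistic least-squares value iteration (NOVI). Their analysis shows that the network is uniformly close to its linearization, and it requires
$$m=\Omega\big(\beta^{12}T^{13}H^{14}\log^3m\big),$$
where $H$ is the episode length and $\beta$ is the bonus multiplier.

The covariance matrix in NOVI is updated recursively. Each gradient is stored once and is never refreshed, although the weights keep changing. At infinite width this makes no difference. At finite width, repeated visits to a single input store slightly different vectors, and their differences look like observations in new directions. This suggests the following question.

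> *How much width does optimism need, and how much of it only compensates for stale gradients?*

We show that, for the activations we study, stale gradients account for the entire polynomial dependence on $T$. The answer has three parts, summarized in Table 1.

First, the network need not be linear to the accuracy of its confidence intervals. Up to a negligible error, the trained network is a ridge estimator with a shifted prior mean, and the bonus absorbs the shift. As a result, a *synchronized* version of NOVI, which takes all gradients at one weight vector, works at polylogarithmic width.

Second, NOVI itself has regret $\tilde O(\sqrt T+T/m)$. Its gradients drift by about $m^{-1/2}$, but only a part of size about $1/m$ can damage optimism.

Third, this part does damage optimism. We construct a problem in which the bonus of a barely tried action falls to $O(m/\sqrt T)$ because *other* inputs are visited often. With the usual logarithmic $\beta$, the regret is then linear for $m\le\sqrt T/\mathrm{polylog}\,T$. A larger $\beta$ only exchanges this failure for regret $\Omega(T/m)$.

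| Activation and initialization | Width assumed | Synchronized NOVI | NOVI |
|---|---|---|---|
| polynomial, Gaussian | $\mathrm{polylog}\,T$ | $\tilde O(\sqrt T)$ | $\tilde O(\sqrt T+T/m)$ |
| analytic, convex body† | $\mathrm{polylog}\,T$ | $\tilde O(\sqrt T)$ | $\tilde O(\sqrt T+T/m)$ |
| sine, Gaussian† | $T^{o(1)}$ | $\tilde O(\sqrt T)$ | $\tilde O(\sqrt T)+(mT)^{o(1)}T/m$ |
| quadratic, Gaussian (lower bound) | constant | | $\Omega(\sqrt T+T/m)$ |

**Table 1.** Summary of the results. The horizon, input dimension and norm bound are held fixed, and $\tilde O$ hides powers of $\log(mT)$. Rows marked † use a trust region.

**Related Work.** The closest results are those of Yang et al. (2020) and Zhou et al. (2020). Both store gradients at past weights, and the latter's analysis needs width at least of order $T^7$ for constant regularization. Kassraie and Krause (2022) take all gradients at initialization. This is one of the two synchronized rules below, so the rule is not ours, but their width is again polynomial in $T$. These papers allow less smooth activations than we do. Zahavy and Mannor (2019) address outdated features in neural-linear bandits empirically, and Wenger et al. (2023) discuss the gap between theoretical and practical widths. We know of no earlier $\sqrt T$ regret bound for these methods at polylogarithmic width, and no earlier lower bound caused by stale gradients. Sharper rates for kernel RL, such as those of Hu and Simchi-Levi (2026), concern a separate issue.

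In supervised learning, Ji and Telgarsky (2020) obtain polylogarithmic width for classification with a margin. The regression guarantees of Nguyen and Mücke (2023) use width at least the square root of the sample size. For linear random-feature models, Bach (2017) relates the number of features to the effective dimension.

Our proofs borrow several ideas. Viewing a nonlinear parameterization as a change of regularizer appears in Woodworth et al. (2020). That a smooth network's tangent kernel moves by only order $1/m$ was observed by Dyer and Gur-Ari (2020) and Huang and Yau (2020). The concentration argument follows Abbasi-Yadkori et al. (2011) and Jin et al. (2020).

## 2 Background

### 2.1 Episodic Markov Decision Processes

We consider an episodic Markov decision process (MDP) with state space $\mathcal S$, finite action set $\mathcal A$, horizon $H$, transition kernels $\mathbb P_h$, and deterministic rewards $r_h\in[0,1]$. Transitions and rewards are unknown. Each pair $(x,a)$ is represented by a known unit vector $z\in\mathbb R^d$, and different pairs may share a vector. We write $(\mathbb P_hV)(x,a)=\mathbb E_{x'\sim\mathbb P_h(\cdot|x,a)}V(x')$.

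In episode $t$, the environment chooses $x_1^t$ arbitrarily. The agent follows a policy $\pi^t$ and visits $z_1^t,\dots,z_H^t$. The regret is
$$\mathrm{Regret}(T)=\sum_{t=1}^T\big[V_1^\star(x_1^t)-V_1^{\pi^t}(x_1^t)\big].$$

### 2.2 Two-Layer Neural Networks

Let $n=2m$. The network and its gradient are
$$f(z;W)=\frac1{\sqrt n}\sum_{j=1}^ns_j\,\sigma(W_j^\top z),\qquad g(z;W)=\nabla_Wf(z;W).$$
We use the symmetric initialization $W^{(0)}=(w_1,\dots,w_n)$ of Yang et al. (2020). The vectors $w_1,\dots,w_m$ are i.i.d. from a law $p_0$, and $w_{j+m}=w_j$. The signs $s_j\in\{\pm1\}$ are fixed, with $s_{j+m}=-s_j$. We call neurons $j$ and $j+m$ *twins*.

For $R\ge1$, the ball of radius $RH$ in the Hilbert space of the neural tangent kernel (NTK) is
$$\mathcal Q^\star=\big\{z\mapsto\mathbb E[\sigma'(w^\top z)\,z^\top\alpha(w)]:\ \mathbb E\|\alpha(w)\|^2\le R^2H^2\big\},\qquad w\sim p_0 .$$
We assume that $\mathbb E\,\sigma'(w^\top z)^2$ lies between two positive constants for all $z$.

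Constants $c,C$ depend only on $(\sigma,p_0,d)$ and may change between lines. Matrix norms are operator norms unless marked otherwise, and $\|v\|_M^2=v^\top Mv$.

## 3 Optimistic Least-Squares Value Iteration Algorithms

In episode $t$, set $V_{H+1}^t=0$. For $h=H,\dots,1$, form the responses $y_\tau=r_h(z_h^\tau)+V_{h+1}^t(x_{h+1}^\tau)$ for $\tau<t$. Let $\widehat W_h^t$ minimize
$$\mathcal L(W)=\sum_{\tau<t}\big[y_\tau-f(z_h^\tau;W)\big]^2+\lambda\|W-W^{(0)}\|^2\tag{3.1}$$
over $\mathcal W_\delta=\{W:\max_j\|W_j-w_j\|\le\delta\}$. Like Yang et al. (2020), we assume an oracle for this minimization. Given a bonus $b_h^t$, define
$$Q_h^t=\mathrm{clip}_{[0,H-h+1]}\big(f(\cdot\,;\widehat W_h^t)+\beta b_h^t\big),\qquad V_h^t(x)=\max_aQ_h^t(x,a).$$
The agent acts greedily and breaks ties by a fixed order on $\mathcal A$.

### 3.1 Stale Gradients

NOVI uses
$$b_h^t(z)=\|g(z;\widehat W_h^t)\|_{(\Lambda_h^t)^{-1}},\qquad\Lambda_h^t=\lambda I+\sum_{\tau<t}g(z_h^\tau;\widehat W_h^{\tau+1})\,g(z_h^\tau;\widehat W_h^{\tau+1})^\top.\tag{3.2}$$
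With $\delta=\infty$, this is exactly the algorithm of Yang et al. (2020).

### 3.2 Synchronized Gradients

Synchronized NOVI (S-NOVI) takes every gradient in (3.2) at one weight vector, either the current $\widehat W_h^t$ or the initial $W^{(0)}$. Our results hold for both choices. The second keeps the recursive update of $\Lambda_h^t$. In both cases, predictions come from the trained nonlinear network.

## 4 Main Results

### 4.1 Regret Upper Bounds

Our first assumption is implied by the neural closure assumption of Yang et al. (2020), which bounds $\alpha$ uniformly.

**Assumption 4.1 (Closure).** For every $h$ and every measurable $V:\mathcal S\to[0,H]$, we have $r_h+\mathbb P_hV\in\mathcal Q^\star$.

The second concerns only the network. It separates a neuron's dependence on its input from its dependence on its weight. Put $\iota=\log(mT)$ and $\varepsilon_0=(mT)^{-12}$.

**Assumption 4.2 (Factorization).** There are a number $\kappa\ge\max\{1,1/\delta\}$, a set $\Omega\subseteq\mathbb R^d$, a continuous map $\phi:\mathbb S^{d-1}\to\mathbb R^D$, and a smooth map $\psi:\mathbb R^d\to\mathbb R^D$ with Jacobian $\psi'$, such that:

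- (a) $\mathbb E[\psi'(w)\psi'(w)^\top]=I_D$ and $\mathbb E\|\psi'(w)\|^4\le\kappa^4$.
- (b) The closed $\delta$-ball around $w\sim p_0$ lies in $\Omega$ with probability at least $1-(mT)^{-3}$. On $\Omega$, the first three derivatives of $\psi$ have norm at most $\kappa$.
- (c) For each $z$, we have $\|\sigma'(w^\top z)z-\psi'(w)^\top\phi(z)\|\le\varepsilon_0$, both uniformly on $\Omega$ and in $L^2(p_0)$.

Choose sufficiently large constants $C_\rho,C_\lambda,C_m$, in this order. Define
$$\rho=C_\rho H(R+D\sqrt\iota),\qquad\eta=\kappa^2\rho/\sqrt n .$$
Our width condition is
$$m\ge C_m\,\kappa^4H^2\rho^4.\tag{4.1}$$

**Theorem 4.3.** Suppose Assumptions 4.1 and 4.2 and condition (4.1) hold. Run S-NOVI with $\lambda=1$ and $\beta=30\rho$. With probability at least $1-(TH)^{-2}$,
$$\mathrm{Regret}(T)\le CH^2(R+D\sqrt\iota)\sqrt{DT\iota}.$$

**Theorem 4.4.** Under the same conditions, run NOVI with $\lambda=1+C_\lambda T\eta^4$ and $\beta=30H\rho\sqrt\lambda$. With probability at least $1-(TH)^{-2}$,
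$$\mathrm{Regret}(T)\le CH^2\rho D\sqrt\iota\,\Big(\sqrt T+\kappa^4\rho^2\,\frac Tm\Big).$$

We next verify Assumption 4.2 for concrete networks.

**Corollary 4.5.** Under Assumption 4.1 and condition (4.1), both regret bounds hold in the following cases.

- (i) *Polynomial activation.* Here $\sigma$ has degree $k\ge1$, $p_0=N(0,I/d)$ and $\delta=\infty$. The number $D$ is the rank of the NTK, and $\kappa=C\rho^{k-1}$.
- (ii) *Analytic activation.* Here $\sigma$ is nonconstant and real analytic on $\mathbb R$, and $p_0$ is supported on a convex body on which its density is bounded away from zero. One can take $\delta\asymp\iota^{-2}$, $D\le C\iota^d$ and $\kappa=C\iota^{d+4}$.
- (iii) *Sine activation.* Here $\sigma=\sin$ and $p_0=N(0,I/d)$. One can take $\delta=1$, $D\le C\iota^d$ and $\kappa=(mT)^{o(1)}$.

In cases (i) and (ii), condition (4.1) holds once $m\ge\mathrm{poly}(H,R,\log T)$. Case (ii) includes tanh, softplus and GELU with uniform or truncated normal initialization. The degree of the polynomial in that case grows linearly with $d$.

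In case (i), Theorem 4.3 gives $\tilde O(H^2\sqrt{D^3T})$ for fixed $R$. This is the rate Yang et al. (2020) prove for the infinite-width kernel algorithm. The leading term in Theorem 4.4 is larger by a factor $H\sqrt D$.

### 4.2 A Matching Lower Bound for NOVI

**Theorem 4.6.** Let $d=2$, $H=1$, $\sigma(u)=u^2$, $p_0=N(0,I/2)$ and $\delta=\infty$. There are absolute constants $c,m_0,R$ with the following property. For all $m\ge m_0$, $1\le\lambda\le cT$ and $\beta\ge0$, there are two MDPs satisfying Assumption 4.1, each with four states, two actions and a fixed sequence of initial states, such that with probability at least $1-e^{-c\sqrt m}$:

- (a) if $\beta\le c\max\{\sqrt\lambda,\sqrt T/m\}$, then NOVI has regret at least $T/200$ on the first;
- (b) NOVI has regret at least $\min\{T,\beta\sqrt T\}/200$ on the second.

In particular, every such tuning has worst-case regret $\Omega(\sqrt T+T/m)$.

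Combined with Corollary 4.5(i), this determines the best-tuned worst-case regret of quadratic NOVI. It is $\tilde\Theta(\sqrt T+T/m)$ at every width above a power of $\log T$.

## 5 Proofs of the Main Results

The supporting lemmas are proved in Appendix B. Standard tools are collected in Appendix C.

### 5.1 Proof of Theorem 4.3

The lemmas in this subsection apply to both algorithms, with the parameters of Theorems 4.3 and 4.4. Put $\varepsilon=(mT)^{-5}$. By (4.1), we have $\eta H\rho\le C_m^{-1/2}$, $H\rho\le m/C_m$ and $\lambda\le2T$. Assumption 4.2(a) and (c) give $c\le\|\phi(z)\|\le C$. Define
$$\theta(W)=\frac1{\sqrt n}\sum_js_j\psi(W_j),\qquad J(W)=\frac1{\sqrt n}\big[s_1\psi'(W_1),\dots,s_n\psi'(W_n)\big].$$
Thus $J$ is the Jacobian of $\theta$. The network is essentially the linear model $\phi(z)^\top\theta$ with the nonlinear parameterization $\theta(W)$.

**Lemma 5.1 (Geometry).** With probability at least $1-2(mT)^{-2}$, we have $\mathcal W_\delta\subseteq\Omega^n$ and the following holds. For $\|\xi\|\le2\rho$, the equation $W=W^{(0)}+J(W)^\top\xi$ has a unique solution $W_\xi\in\mathcal W_\delta$. Write $J_\xi=J(W_\xi)$ and $\theta(W_\xi)=\xi+E(\xi)$. Then:

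- (a) $\|J_0J_0^\top-I\|\le1/4$ and $\|J_\xi-J_{\xi'}\|\le2\eta\|\xi-\xi'\|/\rho$;
- (b) $E(0)=0$ and $E$ is $\frac12$-Lipschitz;
- (c) $\|J_\xi-J_0-J^{(1)}_\xi\|\le6\eta^2$, where $J^{(1)}_\xi$ is linear in $\xi$ and $J^{(1)}_\xi J_0^\top=0$.

In particular, $\|J_\xi J_\xi^\top-I\|\le1/2$. We work on the events of Lemmas 5.1 and C.3. For fixed $(t,h)$, write
$$\phi_\tau=\phi(z_h^\tau),\qquad G=\sum_{\tau<t}\phi_\tau\phi_\tau^\top,\qquad A=\lambda I+G,\qquad\theta^{\rm rid}=A^{-1}\sum_{\tau<t}y_\tau\phi_\tau .$$
The ideal bonus is $\bar b_h^t(z)=\|\phi(z)\|_{A^{-1}}$. It is at least $c/\sqrt T$, so it dominates errors of size $C\varepsilon$.

**Lemma 5.2 (Training shifts the prior mean).** If $\|\theta^{\rm rid}\|\le\rho$, there is $\xi$ with $\|\xi\|\le2\rho$ such that $\hat\theta=\theta(W_\xi)$ satisfies
$$\lambda\xi+G\hat\theta=\sum_{\tau<t}y_\tau\phi_\tau,\qquad\text{equivalently}\qquad\hat\theta=\theta^{\rm rid}+\lambda A^{-1}E(\xi).\tag{5.1}$$
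Moreover, every minimizer $\widehat W$ of (3.1) on $\mathcal W_\delta$ satisfies, for all $z$,
$$|f(z;\widehat W)-\phi(z)^\top\hat\theta|+\|g(z;\widehat W)-J_\xi^\top\phi(z)\|\le C\varepsilon.\tag{5.2}$$

Identity (5.1) is the reason a small width suffices. The nonlinearity $E(\xi)$ need not be small, because it is multiplied by $\lambda A^{-1}$.

**Lemma 5.3 (Estimation).** For all $(t,h)$, the function $V_h^t$ is $h$-regular in the sense of Appendix C, Lemma 5.2 applies with some $\xi=\xi_h^t$, and
$$|f(\cdot\,;\widehat W_h^t)-r_h-\mathbb P_hV_{h+1}^t|\le3\rho\sqrt\lambda\;\bar b_h^t .$$

**Lemma 5.4 (Bonus comparison).** Both algorithms satisfy $b_h^t\ge\bar b_h^t/5$. S-NOVI also satisfies $b_h^t\le3\bar b_h^t$.

Since $\beta\ge30\rho\sqrt\lambda$, the last two lemmas give
$$|f(\cdot\,;\widehat W_h^t)-r_h-\mathbb P_hV_{h+1}^t|\le\beta b_h^t/2.\tag{5.3}$$
The function $r_h+\mathbb P_hV_{h+1}^t$ takes values in $[0,H-h+1]$. Therefore $0\le Q_h^t-r_h-\mathbb P_hV_{h+1}^t\le2\beta b_h^t$. Lemma C.2 with $\zeta=(mT)^{-2}$ now yields, for both algorithms,
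$$\mathrm{Regret}(T)\le2\beta\sum_{h,t}b_h^t(z_h^t)+C\sqrt{H^3T\iota}.\tag{5.4}$$
The total failure probability is at most $4(mT)^{-2}\le(TH)^{-2}$. Lemma C.1(b) and the Cauchy–Schwarz inequality give
$$\sum_t\bar b_h^t(z_h^t)\le C\sqrt{DT\iota}.\tag{5.5}$$
For S-NOVI, substituting $b_h^t\le3\bar b_h^t$ into (5.4) proves the theorem. ∎

### 5.2 Proof of Theorem 4.4

It remains to bound the sum in (5.4). For $t<T$, let
$$\ell_h^t=\|g(z_h^t;\widehat W_h^{t+1})\|_{(\Lambda_h^t)^{-1}}\le C .$$
By (5.2) and Lemma 5.1(c), every stored gradient is within $C(\eta^2+\varepsilon)$ of the span of the vectors $J_0^\top v$ and $(J^{(1)}_\xi)^\top v$, for $v,\xi\in\mathbb R^D$. This span has dimension at most $D+D^2$. Fischer's determinant inequality, applied to the span and its orthogonal complement, gives
$$\log\det(\Lambda_h^T/\lambda)\le(D+D^2)\log(1+CT)+CT(\eta^2+\varepsilon)^2/\lambda\le CD^2\iota .$$
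Hence, by Lemma C.1(b),
$$\sum_{t<T}\ell_h^t\le CD\sqrt{T\iota}.\tag{5.6}$$

NOVI computes its bonus at $\widehat W_h^t$ but stores the gradient at $\widehat W_h^{t+1}$. The next lemma controls this mismatch.

**Lemma 5.5 (Path length).** For every $h$, we have $\sum_{t<T}\|\xi_h^{t+1}-\xi_h^t\|\le C\rho HD\sqrt{T\iota}$.

By (5.2) and Lemma 5.1(a),
$$b_h^t(z_h^t)\le\ell_h^t+C\eta\|\xi_h^{t+1}-\xi_h^t\|/\rho+C\varepsilon\qquad(t<T).$$
Since $\eta H\le1$ and $b_h^T\le C$, we obtain $\sum_tb_h^t(z_h^t)\le CD\sqrt{T\iota}$. Substitute this into (5.4) and use $\sqrt{\lambda T}\le C(\sqrt T+\eta^2T)$. ∎

### 5.3 Proof of Theorem 4.6

Let $\chi=n^{-1/2}$ and $\Sigma=\frac2m\sum_{j\le m}w_jw_j^\top$. By Bernstein's inequality, $\|\Sigma-I\|\le m^{-1/4}$ with probability at least $1-e^{-c\sqrt m}$. The rest of the proof is deterministic on this event. We write $o(1)$ for quantities that tend to zero uniformly as $m\to\infty$ and $\lambda/T\to0$. They are made small by the choice of $m_0$ and $c$.

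Take unit vectors $z_1,z_2,z_3$ in the plane with $z_1+z_2+z_3=0$. The matrices $Z_i=z_iz_i^\top$ form a basis of the symmetric matrices, and $\langle Z_i,Z_j\rangle=1/4$ for $i\ne j$. Put
$$Y_\star=Z_3-(Z_1+Z_2)/5 .$$
Then $z_i^\top Y_\star z_i$ equals $0,0,0.9$ for $i=1,2,3$.

In state $i\in\{1,2,3\}$, both actions have input $z_i$. In the fourth state, called the *choice state*, the inputs are $z_3$ and $z_1$, and ties favor $z_3$. All transitions lead to one fixed state.

Any rewards $r_1,r_2,r_3\in[0,1]$ at the three inputs can be written as $r_i=z_i^\top M^\star z_i$ with $\|M^\star\|_F\le C\max_ir_i$. Each Bellman backup is therefore a quadratic form $z^\top Mz$ with $M$ bounded. Assumption 4.1 holds with $\alpha(w)$ proportional to $Mw/\|w\|$, which is even uniformly bounded.

**Lemma 5.6 (The trained network).** Suppose $z_i$ has been observed $N_i$ times. The unique minimizer of (3.1) is $W_j=(I-s_j\chi Y)^{-1}w_j$, where
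$$Y=\sum_i\alpha_iZ_i,\qquad\alpha_i=\frac{2N_i}\lambda\big(r_i-f(z_i)\big),\qquad\|Y\|_F\le2\|M^\star\|_F.\tag{5.7}$$
With $p=(I-\chi^2Y^2)^{-1}z$ and $q=\chi Yp$, its values and gradients are
$$f(z)=\chi^{-1}p^\top\Sigma q=z^\top\big(Y+\mathsf E(Y)\big)z,\qquad g(z)_j=2\chi\,(s_jw_j^\top p+w_j^\top q)\,z.\tag{5.8}$$
Here $\mathsf E(0)=0$, and $\mathsf E$ is $o(1)$-Lipschitz on bounded sets of symmetric matrices.

**Part (a).** Take rewards $(a,a,1)$ with $a=0.98$, and let $N=\lfloor T/20\rfloor$. A *sweep* consists of $N$ episodes in state 1 followed by $N$ in state 2. The initial states are, in order:

1. a warm-up sweep, and then sweep 0;
2. for $k=1,2,3$, a run of $\lceil\lambda\rceil$ episodes in state 3, and then sweep $k$;
3. the choice state in all remaining episodes, of which there are at least $T/4$.

Let $\nu=\lceil\lambda\rceil/\lambda\in[1,2]$. Throughout sweep $k$, we have $N_1,N_2\ge N$ and $N_3=k\nu\lambda$. The same holds with $k=3$ in the choice state, as long as $z_3$ has not been chosen there. The $\alpha_i$ are bounded, so (5.7) gives
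$$f(z_i)=a+O(\lambda/T)\qquad(i=1,2).\tag{5.9}$$
By (5.8), $f(z_i)=\alpha_i+\frac14\sum_{j\ne i}\alpha_j+o(1)$. It follows that $\alpha_1$ and $\alpha_2$ both equal $(4a-\alpha_3)/5+o(1)$, and that $f(z_3)=0.4a+0.9\alpha_3+o(1)$. Combining this with $\alpha_3=2k\nu(1-f(z_3))$, we obtain
$$1-f(z_3)=\frac{1-0.4a}{1+1.8k\nu}+o(1)\ge0.05\tag{5.10}$$
and
$$Y=0.8a(Z_1+Z_2)+\gamma_kY_\star+o(1),\qquad\gamma_k=\frac{2k\nu(1-0.4a)}{1+1.8k\nu}.\tag{5.11}$$

So the best input is underestimated by a constant, which its bonus ought to cover. However, the gradients at $z_1$ and $z_2$ have been stored near four different weight vectors, and this has the following effect.

**Lemma 5.7 (Collapse of the bonus).** In every episode in the choice state,
$$b(z_3)\le C/\max\{\sqrt\lambda,\sqrt T/m\}.$$

For small $c$, the hypothesis of (a) gives $\beta b(z_3)\le0.01$. Thus $Q(z_3)\le0.96<Q(z_1)$, and by induction $z_3$ is never chosen. The regret is at least $0.02\cdot T/4=T/200$.

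**Part (b).** We may assume $\beta>0$. Take rewards $(\Delta,0,0)$ with $\Delta=\min\{1,\beta/\sqrt T\}$, and let $N'=\lceil T/200\rceil$. Present states 2 and 3 for $N'$ episodes each, then state 1 for $2N$ episodes, and then the choice state. Consider any of the first $N'$ episodes in the choice state.

During the last $N$ episodes in state 1, and afterwards, all counts are at least $N'$. By (5.7), $|f(z_i)-r_i|\le C\Delta\lambda/T$ for every $i$ in this period. By (5.8), the matrices $Y$ in this period differ by $O(\lambda/T)$, and so do the gradients at $z_1$. The average $\bar g$ of any $N$ stored gradients satisfies $\bar g\bar g^\top\preceq\Lambda/N$, so
$$\|\bar g\|_{\Lambda^{-1}}\le N^{-1/2}.\tag{5.12}$$
Consequently $b(z_1)\le N^{-1/2}+C\sqrt\lambda/T\le5/\sqrt T$.

For the other action, take the test vector $u$ with blocks $u_j=s_j\chi Y_\star w_j/0.9$. Then $\|u\|\le C$ and $g(z)^\top u=z^\top Y_\star\Sigma p/0.9$. This is $o(1)$ at $z_1$ and $z_2$, and $1+o(1)$ at $z_3$. Hence
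$$\|u\|_\Lambda^2\le C\lambda+2N'+o(1)T=(0.01+o(1))T,\qquad b(z_3)\ge\frac{g(z_3)^\top u}{\|u\|_\Lambda}\ge\frac8{\sqrt T}.$$
Before clipping, the index of $z_3$ exceeds that of $z_1$ by at least $3\beta/\sqrt T-2\Delta>0$. Clipping is monotone and ties favor $z_3$, so $z_3$ is chosen. The regret is at least $N'\Delta$. ∎

## 6 Conclusions

For the networks studied here, optimistic exploration does not need more neurons than episodes. Polylogarithmic width suffices for polynomial activations when the gradients in the bonus are synchronized. Storing them at past weights raises the worst-case requirement to $\tilde\Theta(\sqrt T)$.

Our results do not cover activations of finite smoothness, such as powers of the ReLU, or the unconstrained minimizer for nonpolynomial activations. The lower bound uses a prescribed sequence of initial states, and we leave the i.i.d. case open.

## A Proof of Corollary 4.5

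In each case, $\mathbb E\,\sigma'(w^\top z)^2$ is continuous and positive on the sphere.

Choose a polynomial $\tilde\sigma$ of degree at most $L$ with $\tilde\sigma(0)=0$. The functions $w\mapsto\tilde\sigma(w^\top z)$ span a space of dimension $D\le(L+1)^d$. On this space, $\mathbb E[\nabla P_1(w)^\top\nabla P_2(w)]$ is an inner product, because $p_0$ has a density and all elements vanish at zero. Let $\psi$ list an orthonormal basis, and define $\phi$ by $\tilde\sigma(w^\top z)=\phi(z)^\top\psi(w)$.

Then $\mathbb E[\psi'\psi'^\top]=I$, and the error in Assumption 4.2(c) is $|\sigma'-\tilde\sigma'|(w^\top z)$. For a unit vector $\xi$, every partial derivative $P$ of $\xi^\top\psi$ is a polynomial of degree at most $L$ with $\|P\|_{L^2(p_0)}\le1$. To find $\kappa$, it suffices to bound $\|P\|_{L^4(p_0)}$, and to bound $P$ and its first two derivatives on $\Omega$.

**Case (i): Polynomial Activation.** Take $\tilde\sigma=\sigma-\sigma(0)$. The factorization is exact, and $D$ is the rank of the NTK. First let $\delta=6\rho$, and let $\Omega$ be a ball of radius $C\rho$. Since $L=k$ is fixed, $\kappa=C\rho^{k-1}$ is valid.

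To pass to $\delta=\infty$, we show within the induction of Lemma 5.3 that every global minimizer $\widehat W$ lies in $\mathcal W_{6\rho}$. Use Lemma C.3 with $\mu=(mT)^{-2k-2}$. Suppose $V_{h+1}^t$ is regular, and take $\theta^\star,\xi,\hat\theta$ as in Section B.3. Set $e_\tau=y_\tau-\phi_\tau^\top\theta^\star$ and $v=\sum_\tau e_\tau\phi_\tau$. Then $\|v\|_{(G+\mu I)^{-1}}\le\rho$, and for every $\theta$,
$$\sum_\tau(y_\tau-\phi_\tau^\top\theta)^2-\sum_\tau e_\tau^2=\|\theta-\theta^\star\|_G^2-2v^\top(\theta-\theta^\star).\tag{A.1}$$

Comparison with $W^{(0)}$ gives $\|\widehat W-W^{(0)}\|\le H\sqrt T$, and hence $\|\theta(\widehat W)-\theta^\star\|\le(mT)^{k+1}$. Completing the square shows that (A.1) is at least $-\rho^2-1$ at $\theta(\widehat W)$. By (B.3), it is at most $8\lambda\rho^2$ at $\hat\theta$. Also $\|W_\xi-W^{(0)}\|=\|J_\xi^\top\xi\|\le4\rho$. Thus $\mathcal L(\widehat W)\le\mathcal L(W_\xi)$ implies $\|\widehat W-W^{(0)}\|^2\le26\rho^2$, as required.

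**Case (ii): Analytic Activation.** Let $\mathcal K$ be the support of $p_0$. Set $\delta=L^{-2}$, and let $\Omega$ be the closed $\delta$-neighborhood of $\mathcal K$. On a compact interval, an analytic function has polynomial approximations whose error decays geometrically in the degree. So Assumption 4.2(c) holds with $L=\lceil C\iota\rceil$.

Markov's inequality for convex bodies (Wilhelmsen, 1974) states that $\sup_{\mathcal K}\|\nabla P\|\le CL^2\sup_{\mathcal K}|P|$ when $\deg P\le L$. Hence $|P|$ is at least half its maximum on a copy of $\mathcal K$ shrunk by the factor $cL^{-2}$ toward a maximizer. This copy has $p_0$-mass at least $cL^{-2d}$, so $\sup_{\mathcal K}|P|\le CL^d$.

Taylor expansion and repeated use of Markov's inequality give $\sup_\Omega|P|\le e^{CL^2\delta}\sup_{\mathcal K}|P|$. Applying this also to the derivatives of $P$ gives $\kappa=CL^{d+4}$.

**Case (iii): Sine Activation.** Let $\Omega$ be a ball of radius $C\sqrt\iota$, and let $\tilde\sigma$ be the Taylor polynomial of degree $L=\lceil36\iota/\log\iota\rceil$. The error is at most $|w^\top z|^L/L!$. For large $\iota$, this is at most $\iota^{-L/3}\le\varepsilon_0$, both on $\Omega$ and in $L^2(p_0)$.

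Expand $P$ in Hermite polynomials. The Cauchy–Schwarz inequality and Mehler's formula give, for $0<s<1$,
$$P(w)^2\le s^{-L}(1-s^2)^{-d/2}e^{sd\|w\|^2}.$$
With $s=1/\log\iota$, this is $e^{o(\iota)}$ on $\Omega$. Each differentiation increases the $L^2(p_0)$ norm by a factor of at most $\sqrt{dL}$. Gaussian hypercontractivity gives $\|P\|_{L^4}\le3^{L/2}$. Hence $\kappa=e^{o(\iota)}$. ∎

## B Proofs of the Supporting Lemmas

### B.1 Proof of Lemma 5.1

A union bound gives $\mathcal W_\delta\subseteq\Omega^n$ with probability at least $1-(mT)^{-2}$. On this event, $J_0J_0^\top$ is the average of the $m$ independent matrices $\psi'(w_j)\psi'(w_j)^\top\mathbf 1\{w_j\in\Omega\}$. Their entries are bounded by $\kappa^2$, and their mean is within $\kappa^2(mT)^{-3/2}\le1/8$ of $I$. By Hoeffding's inequality and (4.1), every entry of the average is within $1/(8D)$ of its mean, with probability at least $1-(mT)^{-2}$. This gives the first bound in (a).

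The equation for $W_\xi$ separates into
$$W_j=w_j+s_jn^{-1/2}\psi'(W_j)^\top\xi.\tag{B.1}$$
Since $2\kappa\rho/\sqrt n\le\min\{\delta,1/2\}$, the right side is a $\frac12$-contraction of the $\delta$-ball around $w_j$. Its fixed point satisfies
$$\|W_{\xi,j}-W_{\xi',j}\|\le2\kappa\|\xi-\xi'\|/\sqrt n,\qquad\|W_{\xi,j}-w_j\|\le2\kappa\rho/\sqrt n .$$
A block row $n^{-1/2}[B_1,\dots,B_n]$ has norm at most $\max_j\|B_j\|$. This proves the rest of (a).

For (b), the twins give $\theta(W^{(0)})=0$. By (a), the vector $W_\xi-W_{\xi'}=J_\xi^\top\xi-J_{\xi'}^\top\xi'$ is within $8\eta\|\xi-\xi'\|$ of $J_0^\top(\xi-\xi')$. On the segment joining $W_\xi$ and $W_{\xi'}$, we have $\|J-J_0\|\le2\eta$. Therefore
$$\|\theta(W_\xi)-\theta(W_{\xi'})-J_0J_0^\top(\xi-\xi')\|\le C\eta\|\xi-\xi'\| ,$$
and $E$ has Lipschitz constant at most $1/4+C\eta\le1/2$.

For (c), let the $j$-th block of $J^{(1)}_\xi$ be $n^{-1}\psi''(w_j)[\psi'(w_j)^\top\xi]$. Replacing $W_j$ by $w_j$ on the right of (B.1) changes it by at most $4\kappa^2\rho^2/n$. Taylor expansion of $\psi'$ then bounds the error in (c) by $4\kappa^3\rho^2/n+2\kappa^3\rho^2/n\le6\eta^2$. Twins have equal blocks in $J^{(1)}_\xi$ and opposite blocks in $J_0$, so $J^{(1)}_\xi J_0^\top=0$. ∎

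### B.2 Proof of Lemma 5.2

Since $\|A^{-1}G\|\le1$, the map $\xi\mapsto\theta^{\rm rid}-A^{-1}GE(\xi)$ is a contraction of the ball of radius $2\rho$. Its fixed point satisfies (5.1).

Let $\bar{\mathcal L}$ be the loss (3.1) with $f(z;W)$ replaced by $\phi(z)^\top\theta(W)$. Expanding the squares and using (5.1),
$$\bar{\mathcal L}(W)-\bar{\mathcal L}(W_\xi)=\|\theta(W)-\hat\theta\|_G^2+\lambda\sum_j\big[F_j(W_j)-F_j(W_{\xi,j})\big],\tag{B.2}$$
where $F_j(w)=\|w-w_j\|^2-2s_jn^{-1/2}\xi^\top\psi(w)$. On the $\delta$-ball around $w_j$ we have $\nabla^2F_j\succeq I$, and (B.1) says that $\nabla F_j(W_{\xi,j})=0$. Hence (B.2) is at least $\frac12\|W-W_\xi\|^2$ on $\mathcal W_\delta$.

Assumption 4.2(c) gives $\|g(z;W)-J(W)^\top\phi(z)\|\le\varepsilon_0$ on $\mathcal W_\delta$. Integrating from $W^{(0)}$,
$$|f(z;W)-\phi(z)^\top\theta(W)|\le\varepsilon_0\|W-W^{(0)}\| .$$
Both losses are at most $H^2T$ at $W^{(0)}$, so $\widehat W$ and $W_\xi$ lie within $H\sqrt T$ of $W^{(0)}$. At these two points, $\sqrt{\mathcal L}$ and $\sqrt{\bar{\mathcal L}}$ therefore differ by at most $\varepsilon_0HT$.

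From $\mathcal L(\widehat W)\le\mathcal L(W_\xi)$ we get $\bar{\mathcal L}(\widehat W)-\bar{\mathcal L}(W_\xi)\le8\varepsilon_0H^2T^2$. Thus $\|\widehat W-W_\xi\|\le4\sqrt{\varepsilon_0}HT\le4\varepsilon$. Finally, $J$ is 1-Lipschitz on $\mathcal W_\delta$ and $\|J_\xi\|\le2$, which gives (5.2). ∎

### B.3 Proof of Lemma 5.3

Fix $t$ and use backward induction on $h$. The function $V_{H+1}^t=0$ is regular. Suppose $V_{h+1}^t$ is regular.

Let $\alpha$ represent $r_h+\mathbb P_hV_{h+1}^t$ as an element of $\mathcal Q^\star$, and put $\theta^\star=\mathbb E[\psi'(w)\alpha(w)]$. By Assumption 4.2 and the Cauchy–Schwarz inequality,
$$\|\theta^\star\|\le RH,\qquad\|r_h+\mathbb P_hV_{h+1}^t-\phi^\top\theta^\star\|_\infty\le RH\varepsilon_0 .$$
Lemma C.3 with $U=V_{h+1}^t$, together with (C.1), gives
$$\|\theta^{\rm rid}-\theta^\star\|_A\le\sqrt\lambda RH+CHD\sqrt\iota+1\le\rho\sqrt\lambda/2 .$$
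In particular $\|\theta^{\rm rid}\|\le\rho$, so Lemma 5.2 applies. Since $\|E(\xi)\|\le\rho$, identity (5.1) gives
$$\|\hat\theta-\theta^\star\|_A\le2\rho\sqrt\lambda.\tag{B.3}$$
The pointwise bound follows from (5.2) and the Cauchy–Schwarz inequality.

Let $\tilde J=J_0$ if the bonus uses initial gradients, and $\tilde J=J_\xi$ otherwise. By (5.2), the function $f+\beta b_h^t$ is within $C\varepsilon(1+\beta/\sqrt\lambda)\le m\varepsilon$ of $\phi^\top\hat\theta+\|\phi\|_M$, where $M=\beta^2\tilde J(\Lambda_h^t)^{-1}\tilde J^\top$. We have $M\preceq m^2I$ and $\|\hat\theta\|\le3\rho\le m$. So $V_h^t$ is regular. ∎

### B.4 Proof of Lemma 5.4

Drop the indices $(t,h)$. We first find a matrix $B$ with $\|B\|\le2$ such that every gradient entering the bonus, stored or current, satisfies $\|B^\top g(z)-\phi(z)\|\le\omega$.

- For S-NOVI, take $B=\tilde J^\top(\tilde J\tilde J^\top)^{-1}$ and $\omega=C\varepsilon$.
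- For NOVI, take $B=J_0^\top(J_0J_0^\top)^{-1}$. Lemma 5.1(c) gives $\|J_\xi B-I\|\le12\eta^2$ for every $\xi$, so we may take $\omega=C(\eta^2+\varepsilon)$.

In both cases, $\omega\sqrt{T/\lambda}$ is below any prescribed constant when $C_\lambda$ and $C_m$ are large.

Fix $z$, and set $v=A^{-1}\phi(z)$ and $u=Bv$. Then $\|v\|_A=\bar b(z)$ and $\|v\|\le\bar b(z)/\sqrt\lambda$. Using $\bar b(z)\ge c/\sqrt T$,
$$g(z)^\top u\ge\bar b(z)^2-\omega\|v\|\ge\bar b(z)^2/2,$$
$$\|u\|_\Lambda^2\le4\lambda\|v\|^2+2\|v\|_G^2+2T\omega^2\|v\|^2\le6\bar b(z)^2 .$$
Hence $b(z)\ge g(z)^\top u/\|u\|_\Lambda\ge\bar b(z)/5$.

For S-NOVI, every gradient is within $C\varepsilon$ of $\tilde J^\top\phi$. So for any $u$,
$$\|\tilde Ju\|_A^2\le2\|u\|_\Lambda^2+CT\varepsilon^2\|u\|^2\le3\|u\|_\Lambda^2 .$$
Therefore $|g(z)^\top u|\le\bar b(z)\|\tilde Ju\|_A+C\varepsilon\|u\|\le3\bar b(z)\|u\|_\Lambda$, which is the upper bound. ∎

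### B.5 Proof of Lemma 5.5

Fix $t<T$ and $h$. Primes denote episode $t+1$, and unprimed quantities belong to episode $t$. Put
$$\Delta_h=\|V_h'-V_h\|_\infty,\qquad U=V_{h+1}'-V_{h+1},\qquad\Upsilon=\Delta_{h+1}+H\bar b(z_h^t).$$
Since $\Upsilon/H\ge c/\sqrt T$, errors of size $m\varepsilon$ or $1/T$ are at most $C\Upsilon/H$.

**Step I: Change in the estimate.** Apply Assumption 4.1 to the rescaled positive and negative parts of $U$, and subtract. As in Section B.3, we obtain $\theta_U$ with $\|\theta_U\|\le2R\Delta_{h+1}$ and $\|\mathbb P_hU-\phi^\top\theta_U\|_\infty\le\varepsilon$. Subtracting the two instances of (5.1) gives
$$v:=\lambda(\xi'-\xi)+G(\hat\theta'-\hat\theta)=\sum_{\tau<t}U(x_{h+1}^\tau)\phi_\tau+(y_t'-\phi_t^\top\hat\theta')\phi_t .$$
We have $|y_t'-\phi_t^\top\hat\theta'|\le C\rho$. Lemma C.3 and (C.1) therefore give $\|A^{-1}v-\theta_U\|_A\le C\rho\sqrt\lambda\,\Upsilon/H$. The definition of $v$ also gives
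$$\xi'-\xi=A^{-1}v-A^{-1}G[E(\xi')-E(\xi)],\qquad\hat\theta'-\hat\theta=A^{-1}v+\lambda A^{-1}[E(\xi')-E(\xi)].$$
Because $E$ is $\frac12$-Lipschitz,
$$\|\xi'-\xi\|\le C\rho\Upsilon/H,\qquad\|\hat\theta'-\hat\theta-\theta_U\|_A\le C\rho\sqrt\lambda\,\Upsilon/H.\tag{B.4}$$

**Step II: Change in the value.** Consider $z$ with $Q_h'(z)\ne Q_h(z)$. At least one of the two values is below the upper clipping level, so (5.3) gives $\min\{b(z),b'(z)\}\le2H/\beta$. Lemma 5.4 and $A'\preceq CA$ then give
$$\bar b(z)\le CH/\beta\le C/(\rho\sqrt\lambda).$$
Using (B.4) and $|\mathbb P_hU|\le\Delta_{h+1}$, we conclude that
$$|f(z;\widehat W')-f(z;\widehat W)|\le\Delta_{h+1}+C\Upsilon/H .$$

For the bonus, write $\ell=\ell_h^t$. Since $\Lambda\preceq\Lambda'\preceq(1+\ell^2)\Lambda$,
$$|b'(z)-b(z)|\le\ell^2\min\{b(z),b'(z)\}+\lambda^{-1/2}\|g(z;\widehat W')-g(z;\widehat W)\| .$$
By (5.2), Lemma 5.1(a) and (B.4), the last norm is at most $C(\eta\Upsilon/H+\varepsilon)$. As $\eta H\rho\le1$, we get $\beta|b'(z)-b(z)|\le2H\ell^2+C\Upsilon/H$.

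**Step III: Summation.** The two bounds of Step II, with $\ell\le C$, give
$$\Delta_h\le(1+C/H)\Delta_{h+1}+C\bar b_h^t(z_h^t)+CH\ell_h^t .$$
Unroll this from $\Delta_{H+1}=0$, sum over $t$, and use (5.5) and (5.6). We obtain $\sum_{t<T}\Upsilon\le CH^2D\sqrt{T\iota}$ for each $h$. The first bound in (B.4) completes the proof. ∎

### B.6 Proof of Lemma 5.6

For weights of the stated form, $W_j^\top z=w_j^\top(p+s_jq)$. Summing over twins gives (5.8), with
$$Y+\mathsf E(Y)=(I-\chi^2Y^2)^{-1}\,\frac{\Sigma Y+Y\Sigma}2\,(I-\chi^2Y^2)^{-1}.$$
The properties of $\mathsf E$ follow from $\chi=o(1)$ and $\Sigma=I+o(1)$.

Let $\mathsf G(Y)=\sum_iN_i\langle Z_i,Y\rangle Z_i$, a positive semidefinite operator. The map
$$Y\mapsto(\lambda/2+\mathsf G)^{-1}\mathsf G\big(M^\star-\mathsf E(Y)\big)$$
is a contraction of the Frobenius ball of radius $2\|M^\star\|_F$. Its fixed point satisfies (5.7).

The expansion (B.2) now holds exactly for $\mathcal L$, with a nonnegative first term and with $F_j(w)=\|w-w_j\|^2-s_j\chi\,w^\top Yw$. Each $F_j$ is strictly convex on $\mathbb R^2$, with minimizer $(I-s_j\chi Y)^{-1}w_j$. This proves global optimality and uniqueness. ∎

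### B.7 Proof of Lemma 5.7

By (5.8), $\|g(z)\|^2=2(p^\top\Sigma p+q^\top\Sigma q)\le4$, so $b\le2/\sqrt\lambda$. We may therefore assume $\lambda\le T/m^2$. Then the error in (5.9) is $O(\chi^4)$.

Fix $z\in\{z_1,z_2\}$. In the orthonormal basis $(z,z^\perp)$,
$$0.8a(Z_1+Z_2)+\gamma Y_\star=\begin{pmatrix}a&\mathsf x\\ \mathsf x&\mathsf y\end{pmatrix},$$
where $\mathsf x$ and $\mathsf y$ are affine in $\gamma$, with slopes $\pm3\sqrt3/10$ and $3/5$.

Let $z^\circ=z^\perp+o(1)$ be a unit vector with $z^\top\Sigma z^\circ=0$. Put $e_1=z^\top\Sigma z$ and $e_2=(z^\circ)^\top\Sigma z^\circ$, both of which are $1+o(1)$. Write $(p_1,p_2)$ and $(q_1,q_2)$ for coordinates in the basis $(z,z^\circ)$.

Consider a gradient stored at $z$ during sweep $k$, and set $\gamma=\gamma_k$. From (5.11) and $p=z+\chi^2Y^2z+O(\chi^4)$,
$$p_1=1+\chi^2\big(a^2+\mathsf x^2+o(1)\big),\qquad p_2=\chi^2\big(\mathsf x(a+\mathsf y)+o(1)\big),\qquad q_2=\chi\big(\mathsf x+o(1)\big).$$
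The remaining coordinate is determined by the fitted value. Equations (5.8) and (5.9) give $e_1p_1q_1+e_2p_2q_2=\chi a+O(\chi^5)$, and hence
$$q_1=\chi a/e_1-\chi^3\big(a(a^2+\mathsf x^2)+\mathsf x^2(a+\mathsf y)+o(1)\big).$$

Define an invertible linear map on $\mathbb R^4$, independent of the episode, by
$$S(p,q)=\Big(p_1,\ \frac{q_2}\chi,\ \frac{p_2}{\chi^2},\ \frac{\chi ap_1/e_1-q_1}{\chi^3}\Big).$$
It sends each of these pairs $(p,q)$ to $\Pi(\gamma_k)+o(1)$, where
$$\Pi(\gamma)=\big(1,\ \mathsf x,\ \mathsf x(a+\mathsf y),\ 2a^3+\mathsf x^2(3a+\mathsf y)\big).$$

The coordinates of $\Pi$ are polynomials in $\gamma$ of degrees exactly $0,1,2,3$. The numbers $\gamma_0,\dots,\gamma_3$ are bounded and separated, uniformly in $\nu\in[1,2]$. By the Vandermonde determinant, the matrix $[\Pi(\gamma_0),\dots,\Pi(\gamma_3)]$ has a uniformly bounded inverse. The same then holds for $[S\bar v_0,\dots,S\bar v_3]$, where $\bar v_k$ is the average of the $N$ pairs $(p,q)$ stored at $z$ in sweep $k$.

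Let $v^\star=(p,q)$ be the pair for the input $z_3$ at the current weights. Since $\|p\|\le C$ and $\|q\|\le C\chi$, we have $\|Sv^\star\|\le C\chi^{-2}\le Cm$. Thus $v^\star$ is exactly a linear combination of $\bar v_0,\dots,\bar v_3$, with coefficients $O(m)$. This holds for both choices of $z$.

Finally, the gradient formula in (5.8) is a bilinear function $\mathsf B((p,q),z)$. Therefore
$$g(z_3)=\mathsf B(v^\star,z_3)=-\mathsf B(v^\star,z_1)-\mathsf B(v^\star,z_2).$$
The right side is a combination of eight averages of $N$ stored gradients, with coefficients $O(m)$. By (5.12), $b(z_3)\le Cm/\sqrt T$. ∎

## C Technical Lemmas

**Lemma C.1 (Abbasi-Yadkori et al., 2011).** Let $\mu>0$ and $G_t=\sum_{\tau<t}\phi_\tau\phi_\tau^\top$.

(a) Suppose the $\phi_\tau$ are predictable and the $e_\tau$ are conditionally centered and $s$-sub-Gaussian. With probability at least $1-\zeta$, for all $t$,
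$$\Big\|\sum_{\tau<t}e_\tau\phi_\tau\Big\|^2_{(G_t+\mu I)^{-1}}\le s^2\big[\log\det(I+G_t/\mu)+2\log(1/\zeta)\big].$$

(b) For any sequence of vectors,
$$\sum_{\tau<t}\min\big\{1,\|\phi_\tau\|^2_{(G_\tau+\mu I)^{-1}}\big\}\le2\log\det(I+G_t/\mu).$$

**Lemma C.2 (Yang et al., 2020, Lemmas 5.1 and 5.3).** Outside an event of probability $\zeta$, the following implication holds. If $0\le Q_h^t-r_h-\mathbb P_hV_{h+1}^t\le2\beta b_h^t$ everywhere for all $(t,h)$, then
$$\mathrm{Regret}(T)\le2\beta\sum_{h,t}b_h^t(z_h^t)+\sqrt{16TH^3\log(2/\zeta)}.$$

For $h\le H+1$, let $\mathcal V_h$ consist of the functions
$$x\mapsto\max_a\ \mathrm{clip}_{[0,H-h+1]}\big(\phi(x,a)^\top\theta+\|\phi(x,a)\|_M\big),\qquad\|\theta\|\le m,\quad0\preceq M\preceq m^2I .$$
Call a measurable function *$h$-regular* if it is within $m\varepsilon$ of $\mathcal V_h$ in the supremum norm. The zero function is regular.

**Lemma C.3.** Assume (4.1), and let $\mu=(mT)^{-k_0}$ for a fixed constant $k_0\ge0$. With probability at least $1-(mT)^{-2}$, for all $(t,h)$ and every difference $U$ of two $(h+1)$-regular functions,
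$$\Big\|\sum_{\tau<t}\big[U(x_{h+1}^\tau)-\mathbb P_hU(z_h^\tau)\big]\phi_\tau\Big\|_{(G+\mu I)^{-1}}\le CD\sqrt\iota\,\big(\|U\|_\infty+1/T\big).$$
The same bound holds in the smaller norm $\|\cdot\|_{A^{-1}}$.

*Proof.* Discretize $\theta$ at scale $c\varepsilon$ and $M$ at scale $c\varepsilon^2$. Since $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$, this gives an $\varepsilon$-net of $\mathcal V_{h+1}$ with log-cardinality at most $CD^2\iota$.

For a difference $U_0$ of two net points, the noise terms are $\|U_0\|_\infty$-sub-Gaussian. Also $\log\det(I+G/\mu)\le CD\iota$. Lemma C.1(a), with a union bound over pairs of net points and over $h$, bounds the left side for $U_0$ by $CD\sqrt\iota\,\|U_0\|_\infty$.

Every $U$ is within $4m\varepsilon$ of some $U_0$. For arbitrary numbers $e_\tau$,
$$\Big\|\sum_{\tau<t}e_\tau\phi_\tau\Big\|^2_{(G+\mu I)^{-1}}\le\sum_{\tau<t}e_\tau^2.\tag{C.1}$$
Hence replacing $U_0$ by $U$ adds at most $8m\varepsilon\sqrt T\le8/T$. ∎
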